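# The Noise Cost of Transferring Sampling Sets in Graphon Signal Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parada-Mayorga and Ribeiro proposed to select a sampling set on a graph with $n$ nodes and to reuse it, through intervals of $[0,1]$, on a graph with $N$ nodes generated by the same graphon. We establish the limits of this procedure in the regime of their experiments, where the bandwidth and the number of samples are proportional to $N$. For every graphon that is $C^2$ on each side of the diagonal and has a kink along it, we find the exact exponential rate of the smallest reconstruction error attainable with a given number of intervals. We also find the sampling density that attains it. As a consequence, every transferred set amplifies noise exponentially in $N/n$. For two graphons used in the original experiments the lower bound holds at all sizes, and transfer loses to random sampling once $N/n$ exceeds a multiple of $\log^2N$. In the opposite direction, arbitrarily close to any graphon we construct an analytic graphon on which every set transfers with bounded amplification at every rate above the Nyquist rate.

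## I. Introduction

Sampling theory on graphs asks which nodes determine a bandlimited signal, and how accurately they do so under noise [2], [3]. Good sampling sets are expensive to compute on large graphs. Parada-Mayorga and Ribeiro [1] proposed to compute one on a small graph, represent it as a union of intervals, and sample the nodes of the large graph that fall in these intervals. They proved that the removable constant of a set, which certifies uniqueness, is Lipschitz in the graphon shift operator. Le, Ruiz and Jegelka [4] and Führ and Ghandehari [5] obtained other consistency results for graphon sampling.

These guarantees concern a fixed spectral cutoff. The experiments in [1] ask for more. They sample $5\%$ of the nodes, let the dimension of the band grow with the graph, and measure the error under noise. Transferred sets perform well there, for size ratios up to four. We ask whether a theorem can extend this behavior to large ratios. The first contribution is a sharp obstruction.

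> **(C1)** For every graphon with a kink on the diagonal, the best sampling set made of $N/L$ intervals has mean square error $\exp\{(2\Gamma_W+o(1))L\}$ times the noise variance, as $N\to\infty$ and then $L\to\infty$. The exponent $\Gamma_W>0$ is explicit.

The lower bound in **(C1)** covers all positions and lengths of the intervals, so no better selection method on the small graph can avoid it. For two of the graphons tested in [1], the order of the limits can be dropped.

> **(C2)** For $\min(u,v)(1-\max(u,v))$ and $1-\max(u,v)$, the worst-case amplification obeys the same exponential lower bound at all graph sizes. To beat random sampling, the small graph must have at least a constant multiple of $N/\log^2N$ nodes.

Some hypothesis on the graphon is necessary, as the last contribution shows.

> **(C3)** There is a dense family of analytic graphons on which every finite union of intervals samples stably, uniformly in large $N$, at every rate above the Nyquist rate.

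The graphons in **(C1)** are dense too. Hence the operator distance used in [1] cannot decide whether transfer is stable at proportional bandwidth.

The closest quantitative results concern Fourier matrices. Moitra [6] and Barnett [7] proved exponential ill-conditioning for one contiguous block, and Shah and Urschel [8] found the exact rate for square submatrices with contiguous columns. Stability bounds for clustered and bunched samples appear in [9], [10]. These works estimate the conditioning of a given geometry. Here we must bound the *best* geometry with a given number of blocks, on graphs whose eigenvectors are generally not explicit.

Our proofs borrow several classical ideas. The computation for one block uses Rakhmanov's constrained potential theory [11] and a superposition of equilibrium measures as in [12]. We reduce many blocks to one with the analytic function behind the Stein–Weiss lemma [13], in the spirit of the inverse image method [14]. Our local description of the graphs follows the viewpoint of locally Toeplitz matrices [15]. Contribution **(C3)** is a graphon counterpart of universal sampling [16], with a different construction.

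Sections II and III fix the setting. Section IV states the results, Section V evaluates them for the parameters of [1], and Section VI discusses their scope. The proofs are in the appendices.

## II. Graph Signal Processing

Let $G$ be a weighted undirected graph on $\{1,\dots,N\}$. As in [1], the shift operator is the adjacency matrix and its eigenvalues are ordered by decreasing modulus. Ties are broken arbitrarily. The space $\mathcal{PW}^k(G)$ of bandlimited signals is spanned by the first $k$ eigenvectors. For a set $S$ of nodes, $P_S$ denotes multiplication by its indicator.

**Definition 1.** The *gains* $\kappa_1\ge\dots\ge\kappa_k\ge1$ of $S$ are the reciprocals of the singular values of $P_S$ restricted to $\mathcal{PW}^k(G)$. In particular,
$$\kappa_1=\sup_{0\ne x\in\mathcal{PW}^k(G)}\frac{\|x\|}{\|P_Sx\|}.$$

The set $S$ is a uniqueness set exactly when $\kappa_1<\infty$. If the samples carry white noise of variance $\sigma^2$, the least squares reconstruction used in [1] has error per node
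$$\mathrm{MSE}(S)=\frac{\sigma^2}{N}\sum_{j=1}^k\kappa_j^2. \tag{1}$$
Allowing complex signals does not change the gains, and we do so when convenient.

## III. Graphons and Transferred Sampling Sets

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$, and $T_W$ is the integral operator with kernel $W$. With $I_i=((i-1)/N,i/N)$, the discretization (GD1) of [1] produces the graph $G_N$ with adjacency matrix
$$A_N(i,j)=N^2\int_{I_i\times I_j}W.$$

### A. Transfer and Runs

Let $N=rn$. The set *transferred* from $S_0\subset V(G_n)$ replaces each $i\in S_0$ by the nodes $(i-1)r+1,\dots,ir$ of $G_N$. This is the output of [1, Algorithm 1] at an unchanged sampling rate.

A *run* of a set is a maximal block of consecutive nodes in it. For a fixed sampling rate $\alpha$, let $\mathfrak S(N,L)$ be the family of subsets of $V(G_N)$ with at most $\alpha N$ nodes and at most $N/L$ runs. Every set transferred from at most $\alpha n$ nodes belongs to $\mathfrak S(N,r/\alpha)$.

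### B. Kinked Graphons

**Definition 2.** A graphon is *kinked* if its restriction to the closed triangle $\{u\le v\}$ is $C^2$ and the function
$$w(u)=(\partial_1W-\partial_2W)(u,u),$$
computed from that triangle, has no zeros.

The graphons
$$W_1=\min(u,v)(1-\max(u,v)),\qquad W_2=1-\max(u,v)$$
from [1] have $w=1$. The graphons $e^{-c|u-v|}$ and $1-|u-v|$ also have constant $w$. The model $d(u)d(v)e^{-|u-v|}$, with $d$ a $C^2$ function into $(0,1]$, has $w=2d^2$.

Fix $0<\beta\le\alpha<1$ and assume $k/N\to\beta$. For $t>0$ define $b_t:[0,1]\to(0,1]$ by
$$\sin\frac{\pi b_t(u)}2=\min\Big\{1,\Big(\frac{4t}{|w(u)|}+\frac23\Big)^{-1/2}\Big\}. \tag{2}$$
The integral of $b_t$ decreases continuously from $1$ to $0$, strictly once it is below $1$. Let $\tau$ solve $\int b_\tau=\beta$ and put $b=b_\tau$. Lemma 4 shows that $b(u)$ is the local bandwidth of $\mathcal{PW}^k(G_N)$ near node $uN$.

## IV. Noise Amplification: From Graphons to the Circle and Back

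For $0\le y\le x\le1$ define the continuous function
$$\Gamma(x,y)=\int_0^y\operatorname{artanh}\frac{\cos(\pi x/2)}{\cos(\pi t/2)}\,dt=\frac12\int_{x-y}^{x+y}\log\cot\frac{\pi s}4\,ds. \tag{3}$$
It is nonincreasing in $x$, and positive when $y>0$ and $x<1$. Define the sampling density $a:[0,1]\to(0,1]$ by
$$\sin\frac{\pi a(u)}2=\min\Big\{1,\ \mu\sin\frac{\pi b(u)}2\Big\}, \tag{4}$$
where $\mu\ge1$ is determined by $\int a=\alpha$. Finally, let
$$\Gamma_W=\Gamma_W(\alpha,\beta)=\int_0^1\Gamma(a(u),b(u))\,du.$$
This number is positive and continuous in $\alpha\in[\beta,1)$. If $w$ is constant, then $\Gamma_W=\Gamma(\alpha,\beta)$.

**Theorem 1.** *Let $W$ be kinked, $0<\beta\le\alpha<1$, $k/N\to\beta$ and $\varepsilon>0$. For every sufficiently large $L$, and all $N$ sufficiently large depending on $L$, the following hold.*

*(a) Every $S\in\mathfrak S(N,L)$ has at least $N/L^3$ gains larger than $e^{(\Gamma_W-\varepsilon)L}$.*

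*(b) If $\beta<\alpha$, some $S\in\mathfrak S(N,L)$ has all its gains smaller than $e^{(\Gamma_W+\varepsilon)L}$.*

*Proof.* Given in Appendix B. ∎

Part (a) produces a positive fraction of unstable directions. By (1), Theorem 1 therefore determines the exponent of the mean square error as well as that of the worst gain. The sets in (b) have local density close to (4). For transferred sets we obtain the following.

**Corollary 1.** *Under the hypotheses of Theorem 1, for all large $r$ and then all large $n$, every set transferred to $G_{rn}$ from at most $\alpha n$ nodes of $G_n$ satisfies*
$$\mathrm{MSE}\ge\sigma^2\exp\{(2\Gamma_W/\alpha-\varepsilon)r\}.$$
*If $w$ is constant and $1/\alpha$ is an integer, some set transferred from at most $(1+\alpha/r)\alpha n$ nodes satisfies $\mathrm{MSE}\le\sigma^2\exp\{(2\Gamma_W/\alpha+\varepsilon)r\}$.*

### A. An Extremal Inequality on the Circle

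Write $e(x)=e^{2\pi ix}$, and let $\mathcal P_K$ be the span of $e(fx)$ for $0\le f<K$. For $\Omega\subset\mathbb Z_M$ and $1\le K\le M$, put
$$\|p\|_\Omega^2=\sum_{j\in\Omega}|p(j/M)|^2,\qquad \kappa_M(\Omega,K)=\sup_{0\neq p\in\mathcal P_K}\frac{\|p\|_{\mathbb Z_M}}{\|p\|_\Omega}.$$

**Theorem 2.** *There is an absolute constant $C$ such that, if $\Omega\subset\mathbb Z_M$ has $\alpha M$ points in at most $q\le M$ cyclic runs and $K=\beta M\le\alpha M$, then*
$$\log\kappa_M(\Omega,K)\ge\Gamma(\alpha,\beta)\frac Mq-C\log\frac{2M}q.$$

*Proof.* Given in Appendix A. ∎

Equal and equally spaced runs attain this exponent, by the argument for (9) below. Theorem 2 says that no other arrangement does better. Its error term depends only on $M/q$, however many runs there are.

### B. Bounds for All Graph Sizes

**Theorem 3.** *Let $W$ be $W_1$ or $W_2$, and let $1\le k=\beta N\le\alpha N\le N$. Every set with at most $\alpha N$ nodes and at most $q$ runs, $1\le q\le N$, satisfies*
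$$\log\kappa_1\ge\Gamma(\alpha,\beta)\frac Nq-C\log\frac{2N}q,$$
*where $C$ is an absolute constant.*

**Corollary 2.** *Let $W$ be $W_1$ or $W_2$, $0<\beta<\alpha<1$ and $k/N\to\beta$. There is $C'=C'(\alpha,\beta)$ with the following property. With probability tending to one, a uniformly random set of $\lfloor\alpha N\rfloor$ nodes has smaller MSE than every set transferred from at most $\alpha n$ nodes of a graph $G_n$ with $N/n\ge C'\log^2N$.*

*Proof.* Both statements are proved in Appendix C. ∎

Theorem 3 includes the setting of [1, Theorem 7], where a subset of $[0,1]$ is fixed and $N$ grows. The removable constants converge there, while the amplification at proportional bandwidth grows exponentially in $N$.

### C. Graphons on Which Every Set Transfers

**Theorem 4.** *For every graphon $W_0$ and $\varepsilon>0$ there is a real analytic graphon $W$ with $\|T_W-T_{W_0}\|<\varepsilon$ and the following property. For every finite union of intervals $E\subset[0,1]$ and every $0<\beta<|E|$, the sets $S_N=\{i:I_i\subset E\}$ satisfy*
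$$\limsup_{N\to\infty}\kappa_1<\infty\qquad\text{for }k=\lfloor\beta N\rfloor.$$

*Proof.* Given in Appendix D. ∎

**Remark 1.** The graphon constructed takes values in $(0,1)$. Adding $\delta|u-v|$ to it, for any small $\delta>0$, gives a kinked graphon with constant $w$. This perturbation changes the optimal exponent from $0$ to $\Gamma(\alpha,\beta)$, however small $\delta$ is.

## V. Numerical Values

The table evaluates (3) for constant $w$, the rate $\alpha=0.05$, and the three exactly bandlimited models of [1]. The last column is the asymptotic growth of the best possible MSE when $N/n$ increases by one.

| Model | $\beta/\alpha$ | $\Gamma(\alpha,\beta)/\alpha$ | Growth of MSE |
|---|---|---|---|
| BWM1 | 1 | 3.54 | 30.8 dB |
| BWM2 | 0.9 | 3.09 | 26.8 dB |
| BWM3 | 0.85 | 2.89 | 25.1 dB |

These slopes describe large ratios and do not contradict the experiments of [1], where $N/n\le4$. Together with Corollary 2, they show that the observed advantage cannot be extrapolated.

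## VI. Conclusions and Discussion

On a kinked graphon, stable sampling at proportional bandwidth requires a number of intervals proportional to $N$, and Theorem 1 gives the exact exponential cost of using fewer. Theorem 4 shows that other graphons, arbitrarily close by, incur no such cost. A guarantee for this regime must therefore use more than the distance between shift operators.

Several questions remain. For general kinked graphons we take $N\to\infty$ before $L\to\infty$, and we prove a bound at all sizes only for $W_1$ and $W_2$. For nonconstant $w$ our optimal sets use runs of different lengths, so transferred sets may have a strictly larger exponent. The sinusoidal graphons of [1] have kinks off the diagonal and are not covered. We have not optimized the power of the logarithm in Corollary 2.

## Appendix A: Proof of Theorem 2

We work on $\mathbb T=\mathbb R/\mathbb Z$, with distance $|x-y|_{\mathbb T}$. The *cell* of $j\in\mathbb Z_M$ is the closed arc of length $1/M$ centered at $j/M$. Let
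$$\ell(x)=\log|2\sin\pi x|=\log|1-e(x)|,\qquad U^\rho=\ell*\rho.$$
The potential $U^\rho$ is continuous for bounded $\rho$, and $\operatorname{osc}U^\rho$ denotes its maximum minus its minimum.

The first integrand in (3) is at most $\log\cot(\pi(x-t)/4)\le\log(4/(\pi(y-t)))$. Hence
$$0\le\Gamma(x,y)-\Gamma(x,y-h)\le h\log(4/h),\qquad 0<h\le y. \tag{5}$$

### A. One Arc

**Lemma 1.** *Let $0<\beta\le\alpha<1$, and let $J$ be the arc of length $\alpha$ centered at $1/2$. Call $\rho$ admissible if $0\le\rho\le1_J$ and $\int\rho=\beta$. Some admissible $\rho^*$ has $\operatorname{osc}U^{\rho^*}=\Gamma(\alpha,\beta)$. If $\beta<\alpha$, every admissible $\rho$ satisfies $U^\rho(0)-\min U^\rho\ge\Gamma(\alpha,\beta)$.*

*Proof.* Let $\zeta$ have the arcsine law on $[-1,1]$. We use the classical identity
$$\mathbb E\log|z-\zeta|=g(z)-\log2,\qquad g(z)=\operatorname{arccosh}\max(|z|,1),\quad z\in\mathbb R.$$
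Put $c_t=\cos(\pi\alpha/2)/\cos(\pi t/2)$ and $J_t=\{x\in[0,1]:\sin\pi x\ge c_t\}$. These arcs shrink as $t$ grows, and $J_0=J$. For $t<\alpha$, let
$$\nu_t(x)=\frac{\sin\pi x}{\sqrt{\sin^2\pi x-c_t^2}}\,1_{J_t}(x).$$
This is an even probability density on $\mathbb T$, under which $\cos\pi x$ has the law of $\sqrt{1-c_t^2}\,\zeta$. Since $\ell(x-y)+\ell(x+y)=\log(4|\cos^2\pi x-\cos^2\pi y|)$, we get
$$U^{\nu_t}(x)=\log\sqrt{1-c_t^2}+g\Big(\frac{\cos\pi x}{\sqrt{1-c_t^2}}\Big).$$
This function is minimal throughout $J_t$ and maximal at $0$, and the difference is $\operatorname{artanh}c_t$.

Set $\rho^*=\int_0^\beta\nu_t\,dt$. Its potential is minimal throughout $J_\beta$ and maximal at $0$, with difference $\Gamma(\alpha,\beta)$. For $x$ interior to $J$, define $s\in(0,\alpha]$ by $c_s=\sin\pi x$. Then $\nu_t(x)=0$ for $t>s$, and
$$\int_0^s\nu_t(x)\,dt=\int_0^s\frac{\cos(\pi t/2)\,dt}{\sqrt{\sin^2(\pi s/2)-\sin^2(\pi t/2)}}=1.$$
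Thus $\rho^*$ is admissible and equals $1$ almost everywhere on $J\setminus J_\beta$.

Now let $\beta<\alpha$ and $h=\sqrt{1-c_\beta^2}/c_\beta$. Let $\omega$ be the law of the point $y$ with $\cot\pi y=h\zeta$, which is supported on $J_\beta$. The identity
$$\ell(x-y)=\ell(x)+\log|\sin\pi y|+\log|\cot\pi x-\cot\pi y|$$
gives, for admissible $\rho$,
$$U^\rho(0)-\int U^\rho\,d\omega=\text{const}-\int\rho(x)\,g\Big(\frac{\cot\pi x}h\Big)dx,$$
with a constant independent of $\rho$. The weight in the last integral is nonnegative and vanishes on $J_\beta$, while $\rho\le\rho^*$ almost everywhere outside $J_\beta$. So the left side is minimized by $\rho^*$, for which it equals $\Gamma(\alpha,\beta)$. ∎

### B. From Stability to Potentials

**Lemma 2.** *Let $3q\le K\le|\Omega|$, $L=M/q$ and $\kappa=\kappa_M(\Omega,K)$. There is $Z\subset\Omega$ with $|Z|=K-q$ such that the indicator $\rho$ of the union of its cells satisfies, for all $x,y\in\mathbb T$,*
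$$M\big(U^\rho(x)-U^\rho(y)\big)\le\log\kappa+\tfrac32\log L+1+\log(1+\pi M|x-y|_{\mathbb T}). \tag{6}$$

*Proof.* Choose $Z$ to maximize the modulus of the Vandermonde determinant of the points $e(j/M)$, $j\in Z$. By maximality, its Lagrange polynomials $h_j\in\mathcal P_{K-q}$ have modulus at most $1$ on $\Omega$.

Let $D(x)=q^{-1}\sum_{f=0}^{q-1}e(fx)$. Then $D(0)=1$ and $\|D(\cdot-x)\|^2_{\mathbb Z_M}=L$ for all $x$. By Cauchy–Schwarz and Parseval, $|p(x)|\le\|p\|_{\mathbb Z_M}$ for $p\in\mathcal P_K$. Taking $p=h_jD(\cdot-x)$ gives
$$|h_j(x)|\le\kappa\sqrt L\qquad\text{for all }j\in Z,\ x\in\mathbb T.$$
Interpolating $D(\cdot-y)^2\in\mathcal P_{K-q}$ gives $1=\sum_jh_j(y)D(j/M-y)^2$. Hence $|h_j(y)|\ge1/L$ for some $j$.

Let $R(x)=\prod_{i\in Z}(e(x)-e(i/M))$, and suppose $y$ is at distance $\theta/(2M)>0$ from the grid, so that $\theta\le1$. For the index $j$ just found,
$$\frac{|R(x)|}{|R(y)|}=\frac{|h_j(x)|}{|h_j(y)|}\cdot\frac{|\sin\pi(x-j/M)|}{|\sin\pi(y-j/M)|}\le\kappa L^{3/2}\,\frac{1+\pi M|x-y|_{\mathbb T}}{\theta}.$$
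Replace $(x,y)$ by $(x+s,y+s)$, take logarithms, and average over $|s|\le1/(2M)$. The average of $\log|R(x+s)|$ is $MU^\rho(x)$. The quantity $\theta$ is uniform on $[0,1]$, so $\log(1/\theta)$ averages to $1$. ∎

### C. Folding Many Arcs onto One

*Proof of Theorem 2.* Let $L=M/q$. If $\alpha=1$, then $\Gamma(\alpha,\beta)=0$. If $K<3q$, then $L\Gamma(\alpha,\beta)=O(\log2L)$ by (5). In both cases $\kappa\ge1$ suffices, so we assume neither holds.

The union $E$ of the cells of $\Omega$ consists of $q'\le q$ disjoint closed arcs $[s_i,t_i]$. For $|z|<1$, integration gives
$$\Phi(z):=\exp\Big(i\pi\int_E\frac{e(y)+z}{e(y)-z}\,dy\Big)=e^{-i\pi\alpha}\prod_{j=1}^{q'}\frac{e(t_j)-z}{e(s_j)-z}.$$
The real part of the integral is the Poisson extension of $1_E$. So $\Phi$ maps the disk into the upper half-plane, and on the circle it is negative inside $E$ and positive outside $E$. Therefore
$$B=c\,\frac{\Phi-\Phi(0)}{\Phi-\overline{\Phi(0)}},\qquad|c|=1,$$
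is a Blaschke product of degree $q'$ with $B(0)=0$, and $E$ is the preimage of a single arc.

Write $B(e(x))=e(\varphi(x))$. The map $\varphi$ is an increasing $q'$-fold covering of $\mathbb T$. It preserves Lebesgue measure, because $\int B(e(x))^m\,dx=0$ for $m\ge1$. The single arc thus has length $\alpha$, and we choose $c$ so that it is $J$.

Take $\rho$ from Lemma 2, and let $\bar\rho$ be the density of its image under $\varphi$. Since $\rho\le1_E$, we have
$$0\le\bar\rho\le1_J,\qquad\int\bar\rho=\beta-1/L.$$
As $B(0)=0$, we can write $B=Q_1/Q_0$ with $Q_1$ monic of degree $q'$ and $\deg Q_0<q'$. For each $v\in\mathbb T$ it follows that $Q_1(z)-e(v)Q_0(z)=\prod_{\varphi(x)=v}(z-e(x))$. Taking logarithms of moduli at $z=e(y)$ gives
$$\sum_{\varphi(x)=v}\ell(x-y)=\ell(v-\varphi(y))+\log|Q_0(e(y))|.$$
Integrating against $\rho(y)$, we obtain
$$\sum_{\varphi(x)=v}U^\rho(x)=U^{\bar\rho}(v)+\text{const}. \tag{7}$$

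By Lemma 1 there is $v$ with $U^{\bar\rho}(0)-U^{\bar\rho}(v)\ge\Gamma(\alpha,\beta-1/L)$. The preimages $x_i$ of $0$ and $y_i$ of $v$ alternate around the circle, so they can be paired with $\sum_i|x_i-y_i|_{\mathbb T}\le1$. Sum (6) over the pairs, and use (7) and Jensen's inequality:
$$M\,\Gamma(\alpha,\beta-1/L)\le q'\Big(\log\kappa+\tfrac32\log L+1+\log(1+\pi M/q')\Big).$$
The right side increases with $q'$, so we may replace $q'$ by $q$. Dividing by $q$ and applying (5) finishes the proof. ∎

### D. A Converse Estimate

**Lemma 3.** *Let $0\le\rho\le1$ and $\int\rho=K/M$. Divide $\mathbb Z_M$ into blocks of at most $d$ consecutive points. Suppose that the number of points of $\Omega$ in each block is at least the mass of $M\rho$ on the cells of that block. Then*
$$\log\kappa_M(\Omega,K)\le M\operatorname{osc}U^\rho+Cd\log2M. \tag{8}$$

*Proof.* We may assume $M\ge2$. Let $\Sigma_i$ be the mass of $M\rho$ on the first $i$ blocks, and choose $\lfloor\Sigma_i\rfloor-\lfloor\Sigma_{i-1}\rfloor$ points of $\Omega$ from block $i$. This gives a set $Z$ of $K$ points whose counting measure differs from $M\rho$ by $O(d)$ on every arc.

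The function $\max(\ell,\ell(1/M))$ has total variation $O(\log2M)$ and differs from $\ell$ by $O(1/M)$ in $L^1$. Integration by parts therefore gives, at every grid point $x$,
$$V(x):=\sum_{j\in Z,\ j/M\ne x}\ell(x-j/M)=MU^\rho(x)+O(d\log2M).$$
At a grid point outside $Z$, the Lagrange polynomials of $Z$ satisfy
$$\log|h_j(x)|=V(x)-V(j/M)-\ell(x-j/M)\le M\operatorname{osc}U^\rho+O(d\log2M).$$
The norm of the $M\times K$ interpolation matrix is at most $M$ times the largest modulus of an entry, which proves (8). ∎

We need a version on $\mathbb Z$. Let $1\le s\le r\le M$ be integers, and let $S\subset\mathbb Z$ consist of $r$ consecutive residues modulo $M$. If $x\in\ell^2(\mathbb Z)$ has spectrum in $[\xi_0,\xi_0+s/M]$, then
$$\|x\|\le(2M)^Ce^{M\Gamma(r/M,\,s/M)}\|P_Sx\|. \tag{9}$$
Indeed, put $p_\xi(t)=\sum_{f=0}^{s-1}\hat x(\xi+f/M)e(ft)$. Parseval gives
$$\sum_{m\in\mathbb Z}|x(j+mM)|^2=\frac1M\int_{\xi_0}^{\xi_0+1/M}|p_\xi(j/M)|^2\,d\xi.$$
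Apply Lemma 3 to each $p_\xi$, with $d=1$ and a translate of the density $\rho^*$ from Lemma 1. The case $r=M$ is trivial.

## Appendix B: Proof of Theorem 1 and Corollary 1

### A. The Local Limit

Let $\Pi_N$ be the orthogonal projection onto $\mathcal{PW}^k(G_N)$. Let $\Pi^y$ be the projection of $\ell^2(\mathbb Z)$ onto the frequencies $|\xi|\le y/2$.

**Lemma 4.** *Suppose $i_N/N\to u\in[0,1]$ and $\min(i_N,N-i_N)\to\infty$. Shift the indices so that $i_N$ becomes $0$, and extend matrices by zero to $\ell^2(\mathbb Z)$. Then $\Pi_N\to\Pi^{b(u)}$ strongly.*

*Proof.* Let $\Delta$ be convolution with $(-1,2,-1)$. For each $s$, the function $v\mapsto W(s,v)+\frac12w(s)|s-v|$ has a Lipschitz derivative, uniformly in $s$. Hence
$$N\big[2W(s,v)-W(s,v-\tfrac1N)-W(s,v+\tfrac1N)\big]=w(s)(1-N|s-v|)_++O(1/N).$$
Average over $I_i\times I_j$, for $2\le j\le N-1$. The tent function averages to $2/3$ if $i=j$, to $1/6$ if $|i-j|=1$, and to $0$ otherwise. Thus column $j$ of $NA_N\Delta$ equals column $j$ of $w(j/N)(I-\Delta/6)$, up to an error of norm $O(N^{-1/2})$.

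Let $B$ be the self-adjoint Fourier multiplier with symbol
$$w(u)\Big(\frac1{4\sin^2\pi\xi}-\frac16\Big).$$
After the shift, we have shown that $NA_N\Delta h\to B\Delta h$ for finitely supported $h$. For nonreal $z$, this gives $(NA_N-z)^{-1}(B-z)\Delta h\to\Delta h$. The vectors $(B-z)\Delta h$ are dense, since $(B-z)\Delta$ has a continuous symbol without zeros. So $NA_N\to B$ in the strong resolvent sense.

Such convergence implies strong convergence of the spectral projections of any interval whose endpoints are not eigenvalues of the limit [17, Theorem VIII.24]. The operator $B$ has no eigenvalues. By (2), for all $t>0$,
$$1(|NA_N|\ge t)\to\Pi^{b_t(u)}\quad\text{strongly}.$$
Apply this with $i_N=\lceil uN\rceil$ and integrate the diagonal entry over $u\in(0,1)$. The rank of $1(|NA_N|\ge t)$ is then $(\int b_t+o(1))N$.

Consequently, for $t_1<\tau<t_2$ and large $N$, the projection $\Pi_N$ lies between the projections with thresholds $t_2$ and $t_1$. Letting $t_1,t_2\to\tau$ gives weak convergence to $\Pi^{b(u)}$. Weak convergence of orthogonal projections to an orthogonal projection is strong. ∎

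### B. The Lower Bound

By continuity of $\Gamma_W$ in $\alpha$, we may assume $\beta<\alpha$, so that $\mu>1$. Put $\theta=\operatorname{artanh}(1/\mu)$ and
$$F(y)=\min_{y\le x\le1}\{\Gamma(x,y)+\theta x\}.$$
This function is continuous on $[0,1]$. From (3),
$$\partial_x\Gamma(x,y)=-\operatorname{artanh}\frac{\sin(\pi y/2)}{\sin(\pi x/2)},$$
which increases with $x$. So for $y=b(u)$ the minimum is attained at $x=a(u)$, and
$$\int_0^1F(b(u))\,du=\Gamma_W+\theta\alpha. \tag{10}$$

*Many windows are unstable.* Fix $0<\gamma<\Gamma_W$ and a small $\delta>0$. Let $H=\lceil L^2\rceil$ and $D=\lceil\delta H\rceil$. Take $T=\lfloor N/H\rfloor$ consecutive disjoint windows of $H$ nodes, and identify each with $\mathbb Z_H$.

For window $t$, put $u_t=tH/N$ and $K_t=\lfloor(b(u_t)-\delta)H\rfloor$. Let $\Omega_t$ consist of the nodes of $S$ in the window, together with the first $D$ and last $D$ nodes of the window. If $q_t$ is its number of runs, then
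$$\sum_tq_t\le N/L+3T,\qquad\sum_t|\Omega_t|\le\alpha N+2DT.$$
Call the window *unstable* if $\kappa_H(\Omega_t,K_t)>e^{\gamma L}$. Any other window has $K_t\le|\Omega_t|$, and Theorem 2 gives
$$F(K_t/H)\le\frac{q_t}H(\gamma L+C\log2H)+\theta\frac{|\Omega_t|}H. \tag{11}$$

Average each side of (11) over all windows, letting $N\to\infty$ and then $L\to\infty$. The right side is nonnegative, with average at most $\gamma+\theta\alpha+2\theta\delta+o(1)$. The left side has average $\int F(b-\delta)+o(1)$. By (10), for small $\delta$ the left average exceeds the right by at least $(\Gamma_W-\gamma)/2$. Hence the fraction of unstable windows is at least
$$p_0=\frac{\Gamma_W-\gamma}{2\max F}>0,$$
uniformly over $S\in\mathfrak S(N,L)$.

*Each unstable window supports an almost bandlimited signal that vanishes on $S$.* Choose $p\in\mathcal P_{K_t}$ witnessing instability, scaled so that $\max_j|p(j/H)|=1$. For large $L$,
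$$\|p\|_{\Omega_t}\le\sqrt He^{-\gamma L}<1.$$
The maximum is therefore attained at a node $j_0\notin\Omega_t$, whose distance from the outside of the window exceeds $D$.

Let $s=\lfloor\delta D\rfloor$ and $\operatorname{sinc}z=\sin z/z$. Define a sequence on $\mathbb Z$ by
$$f(j)=e\Big(-\frac{(K_t-1)j}{2H}\Big)\,p(j/H)\,\operatorname{sinc}^s\Big(\frac{\pi\delta(j-j_0)}s\Big).$$
The last factor has spectrum in $[-\delta/2,\delta/2]$, so $\Pi^{b(u_t)}f=f$. Outside the window, $|f(j)|\le\pi^{-s}(D/|j-j_0|)^s$, and $s$ is of order $L^2$.

Restrict $f$ to the nodes of the window outside $\Omega_t$. The restriction has norm at least $1$, and for large $L$ it differs from $f$ by at most $\eta=2\sqrt He^{-\gamma L}$. Normalizing it gives a unit vector $y_t$, supported in the window, with
$$P_Sy_t=0,\qquad\|(I-\Pi^{b(u_t)})y_t\|\le\eta.$$

*Return to the graph.* Fix $L$. On windows contained in $[\sqrt N,N-\sqrt N]$, the $H\times H$ diagonal blocks of $\Pi_N$ and $\Pi^{b(u_t)}$ differ by $o(1)$ uniformly. Otherwise a subsequence with convergent $u_t$ would contradict Lemma 4. So for large $N$ there are $d\ge p_0T/2$ orthonormal vectors $y_t$ with $\langle y_t,(I-\Pi_N)y_t\rangle\le2\eta^2$.

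The compression of $I-\Pi_N$ to their span has trace at most $2\eta^2d$. Hence $\|(I-\Pi_N)y\|\le2\eta\|y\|$ on a subspace of dimension at least $d/2$. For $y$ in that subspace, $x=\Pi_Ny$ satisfies $\|x\|\ge\|y\|/2$ and
$$\|P_Sx\|=\|P_S(x-y)\|\le4\eta\|x\|.$$
By the min–max principle, at least $d/2$ gains are at least $1/(4\eta)$. For large $L$ we have $d/2\ge N/L^3$, and choosing $\gamma>\Gamma_W-\varepsilon$ proves (a). ∎

### C. The Upper Bound

Let $\beta<\alpha$ and $\gamma>\Gamma_W$. Use (4) with a rate slightly below $\alpha$. On each interval $X_i$ of a fine partition of $[0,1]$, replace that density and $b$ by their maxima. This gives constants $0<b_i\le a_i\le1$ and $\Gamma_i>\Gamma(a_i,b_i)$ such that
$$b\le b_i\text{ on }X_i,\qquad\sum_i|X_i|a_i<\alpha,\qquad\sum_i|X_i|\Gamma_i<\gamma.$$

On the nodes belonging to $X_i$, let $S$ be periodic, with period $M_i=\lceil\gamma L/\Gamma_i\rceil$ and one run of $\lceil a_iM_i\rceil$ nodes per period. For large $L$ and then large $N$, the set $S$ has at most $(\alpha-c)N$ nodes and $(1-c)N/L$ runs, where $c>0$ does not depend on $L$. With $s=\lceil b_iM_i\rceil$, the constant in (9) is at most $e^{\gamma L}$ for large $L$.

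Consider $Q_N=\Pi_NP_S\Pi_N+I-\Pi_N$, whose eigenvalues are the numbers $\kappa_j^{-2}$ and $1$. Center the indices at $i_N=\lceil uN\rceil$, with $u$ interior to $X_i$. Along any subsequence with $i_N$ constant modulo $M_i$, Lemma 4 shows that $Q_N$ converges strongly. By (9), the limit has spectrum in $[e^{-2\gamma L},1]$.

It follows that the diagonal entry of $(e^{-2\gamma L}I-Q_N)_+$ at $i_N$ tends to zero. By dominated convergence, the trace of this matrix is $o(N)$. So only $d=o(N)$ gains exceed $2e^{\gamma L}$. Let $\mathcal V\subset\mathcal{PW}^k(G_N)$ be the span of the corresponding singular vectors.

We remove these exceptions with the subset selection theorem of Avron and Boutsidis [18]. For a $d$-dimensional subspace $\mathcal V\subset\mathbb R^N$ and $d<m\le N$, it provides a set $S'$ of at most $m$ coordinates such that
$$\|x\|\le\frac{1+\sqrt{N/m}}{1-\sqrt{d/m}}\,\|P_{S'}x\|,\qquad x\in\mathcal V.$$
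Take $m=\lfloor N/L^2\rfloor$. For large $L$ and $N$ the factor is at most $3L$, and $S\cup S'\in\mathfrak S(N,L)$.

Decompose a bandlimited signal as $x=x'+x''$, with $x'\in\mathcal V$ and $x''\perp\mathcal V$. Since $P_Sx'\perp P_Sx''$,
$$\|x''\|\le2e^{\gamma L}\|P_Sx\|,\qquad\|x'\|\le3L\big(\|P_{S'}x\|+\|x''\|\big).$$
All gains of $S\cup S'$ are therefore at most $11Le^{\gamma L}$. Choosing $\gamma<\Gamma_W+\varepsilon$ proves (b). ∎

*Proof of Corollary 1.* The lower bound follows from (a) and (1) with $L=r/\alpha$. For the upper bound, start from the multiples of $1/\alpha$ in $V(G_n)$. The transferred set has period $L$ and runs of length $r$. Since $b=\beta$, inequality (9) applies with $M=L$ and $s=\lceil\beta L\rceil\le r$. The argument for (b) then adds at most $N/L^2=\alpha^2n/r$ nodes of $G_N$. Add their parent nodes in $G_n$, and note that enlarging a set cannot increase its gains. ∎

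## Appendix C: Proof of Theorem 3 and Corollary 2

*Eigenvectors.* Put $u_i=(i-\frac12)/N$. Each of $W_1,W_2$ equals $-|u-v|/2$ plus a function that is affine in each variable. Hence
$$NA_N=N[W(u_i,u_j)]_{i,j}-I/6.$$
Taking second differences shows that $N[W(u_i,u_j)]$ is the inverse of $\Delta$ with boundary conditions $x_{N+1}=-x_N$ and either $x_0=-x_1$ for $W_1$ or $x_0=x_1$ for $W_2$. The eigenvectors are thus
$$\sin(\pi fu_i),\ f=1,\dots,N\quad(W_1),\qquad\cos(\pi fu_i),\ f=\tfrac12,\dots,N-\tfrac12\quad(W_2).$$
The eigenvalues of $NA_N$ are $1/(4\sin^2(\pi f/2N))-1/6$. They are positive and strictly decreasing in $f$, so the band consists of the frequencies $f\le k$.

*Reflection.* If $|S|<k$ there is nothing to prove, and if $k\le q$ the claim follows from (5). Otherwise consider the points $u_i$ for $1-N\le i\le N$, and the symmetric set $\Omega=S\cup(1-S)$. It has $2|S|$ points in at most $2q$ runs.

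Consider the sums $p(u)=\sum_{|f|\le k-q}c_fe^{i\pi fu}$, with integer $f$ for $W_1$ and half-integer $f$ for $W_2$. Up to a unimodular factor, they include $\mathcal P_{2(k-q)}$ on $\mathbb Z_{2N}$. Even and odd parts are orthogonal both on the full grid and on $\Omega$. So some nonzero even or odd $p$ satisfies
$$\|p\|_{\mathbb Z_{2N}}\ge\kappa_{2N}(\Omega,2(k-q))\,\|p\|_\Omega.$$

If $p$ has the parity of the eigenvectors, it is a bandlimited graph signal. Otherwise $p(u)\sin(\pi ju)$ is one for every $1\le j\le q$. For $1/(2N)\le u\le1/2$,
$$\frac1q\sum_{j=1}^q\sin^2(\pi ju)\ge\frac{q^2}{4N^2}.$$
When $qu\le1/2$ this follows from $\sin(\pi ju)\ge j/N$. When $qu>1/2$ it follows from $\sum_j\cos(2\pi ju)\le1/(4u)<q/2$. By symmetry it holds at every $u_i$.

Some $j$ therefore retains a fraction $q/(2N)$ of the full norm of $p$, without increasing its norm on $\Omega$. In either case,
$$\kappa_1\ge\frac q{2N}\,\kappa_{2N}(\Omega,2(k-q)).$$
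Theorem 2, inequality (5), and the monotonicity of $\Gamma$ in its first argument give Theorem 3. ∎

*Proof of Corollary 2.* Reflection also gives $\kappa_1\le\kappa_{2N}(\Omega,2k+1)$. Divide the nodes into blocks of lengths between $C_1\log N$ and $2C_1\log N$. For large $C_1$, Hoeffding's inequality for sampling without replacement shows that, with probability tending to one, the random set occupies a fraction at least $(\alpha+\beta)/2$ of every block.

Apply Lemma 3 to these blocks and their reflections, with the constant density $\rho=(2k+1)/(2N)$. Its potential is constant, so the random set has $\log\kappa_1=O(\log^2N)$. By Theorem 3, a transferred set has $\log\kappa_1\ge cN/n$ for some $c>0$ once $N/n$ is large. Since $\kappa_1^2/N\le\mathrm{MSE}/\sigma^2\le\kappa_1^2$, the claim follows for large $C'$. ∎

## Appendix D: Proof of Theorem 4

Let $\phi_1,\phi_2,\dots$ be independent centered real stationary Gaussian functions on $\mathbb T$. Their covariance operators $C_j$ are defined by
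$$C_j\,e(f\,\cdot)=Z_j^{-1}e^{-f^2/4^j}e(f\,\cdot),\qquad Z_j=\sum_{f\in\mathbb Z}e^{-f^2/4^j}\asymp2^j.$$
Each $C_j$ is injective, with trace $1$ and norm $O(2^{-j})$. Each $\phi_j$ is almost surely entire.

Identify graph signals with step functions. Let $\psi_j$ be the cell average of $\phi_j$ on $I_1,\dots,I_N$, scaled so that $\mathbb E\|\psi_j\|^2=1$. Write $P=P_{S_N}$. We first show that almost surely there are $c,C>0$ such that, for all large $N$ and all $z\in\mathbb R^k$,
$$c\|z\|\le\Big\|P\sum_{j\le k}z_j\psi_j\Big\|\le\Big\|\sum_{j\le k}z_j\psi_j\Big\|\le C\|z\|. \tag{12}$$
By monotonicity, only rational $\beta$ and sets $E$ with rational endpoints need to be considered. There are countably many such pairs, so we fix one.

*Step 1: The functions on $E$.* Let $\mathcal G_{ij}=\int_E\phi_i\phi_j$. This variable has mean $|E|\delta_{ij}$ and variance at most $2\min(\|C_i\|,\|C_j\|)$. The variances are summable, so almost surely $\mathcal G-|E|I$ is Hilbert–Schmidt. The map $\Phi z=\sum_jz_j\phi_j|_E$ from $\ell^2$ to $L^2(E)$ is then bounded and has closed range.

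For an orthonormal sequence $f_m$ in $L^2(E)$,
$$\mathbb E\|\Phi^*f_m\|^2=\Big\langle f_m,\sum_jC_jf_m\Big\rangle\to0,$$
because $\sum_jC_j$ is compact. By Fatou's lemma, $\Phi^*$ is almost surely not bounded below. So the range of $\Phi$ is a proper closed subspace.

In particular, the closed span of $\{\phi_i|_E:i>j\}$ is proper. The Gaussian function $\phi_j|_E$ is independent of this span and has injective covariance, so almost surely it lies outside the span. This holds for all $j$. Considering the first nonzero coordinate of a vector in the kernel shows that $\Phi$ is injective. Hence $\mathcal G$ is bounded above and below by positive multiples of $I$.

*Step 2: The first few vectors.* Before scaling, the covariance of $\psi_j$ is circulant, with eigenvalues
$$Z_j^{-1}\sum_{f\equiv m\ (\mathrm{mod}\ N)}e^{-f^2/4^j}\operatorname{sinc}^2(\pi f/N),\qquad m\in\mathbb Z_N.$$
The weights $\operatorname{sinc}^2(\pi f/N)$ sum to $1$ in each residue class. We draw three consequences.

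1. If $2^j\le\sqrt N$, cell averaging changes $\phi_j$ by $O(4^j/N^2)$ in mean square. Thus $\mathbb E\|P\psi_j-1_E\phi_j\|^2=O(1/N)$.
2. If $2^j>\sqrt N$, the covariance of $\psi_j$ has norm $O(1/\min(2^j,N))=O(N^{-1/2})$.
3. If $2^j>N^6$, its eigenvalues are $(1+O(N^{-4}))/N$, since $\sum_{f\ne0}\min(1,f^2/4^j)N^2/f^2=O(N^22^{-j})$.

Let $j_*=\lfloor6\log_2N\rfloor$ and $\Psi_1=(\psi_j)_{j\le j_*}$. By items 1 and 2 and the variance bound of Step 1, each difference $\langle\psi_i,P\psi_j\rangle-\mathcal G_{ij}$ has root mean square $O(N^{-1/4})$. These differences are Gaussian quadratic forms, so all their fixed moments are comparable. By Borel–Cantelli, all those with $i,j\le j_*$ are eventually at most $N^{-1/8}$ in modulus.

The Gram matrix of $P\Psi_1$ is therefore within $o(1)$ in norm of a principal block of $\mathcal G$. So $P\Psi_1$ is bounded below, uniformly in large $N$. The same argument with $E=[0,1]$ bounds $\|\Psi_1\|$.

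*Step 3: The remaining vectors.* Let $\Psi_2=(\psi_j)_{j_*<j\le k}$. By item 3, in orthonormal coordinates
$$\Psi_2=N^{-1/2}(X+R),\qquad\|R\|=O(N^{-4})\|X\|_F,$$
where $X$ is a standard Gaussian matrix independent of $\Psi_1$.

For $m\ge d$, the singular values of an $m\times d$ standard Gaussian matrix lie in $[\sqrt m-\sqrt d-t,\ \sqrt m+\sqrt d+t]$ with probability at least $1-2e^{-t^2/2}$ [19]. Let $Q$ project onto the signals supported on $S_N$ and orthogonal to the range of $P\Psi_1$. Condition on $\Psi_1$, take $t=N^{1/4}$, and apply Borel–Cantelli. Eventually,
$$\|\Psi_2\|\le3,\qquad\sigma_{\min}(Q\Psi_2)\ge\sqrt{|E|}-\sqrt\beta-o(1).$$
Thus $\|P(\Psi_1z'+\Psi_2z'')\|$ is at least $c\|z''\|$ and also at least $c\|z'\|-3\|z''\|$. This proves (12).

*Step 4: The graphon.* Using Fejér means, approximate $W_0$ within $\varepsilon/2$ in $L^2$ by a symmetric trigonometric polynomial with values in $(0,1)$. Write it as $\sum_{j\le d}\lambda_j\chi_j(u)\chi_j(v)$, with real trigonometric polynomials $\chi_j$ and $\lambda_j\ne0$. With positive probability, $\phi_1,\dots,\phi_d$ are as close as we wish to $\chi_1,\dots,\chi_d$ in the uniform norm. Fix such an outcome for which (12) holds for all $E$ and $\beta$, and set
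$$W(u,v)=\sum_{j\ge1}\lambda_j\phi_j(u)\phi_j(v).$$

We choose $\lambda_j>0$ for $j>d$ inductively. Take them small enough that the series converges locally uniformly on $\mathbb C^2$, has values in $(0,1)$ on the square, and is within $\varepsilon$ of $W_0$ in $L^2$. Then $W$ is an analytic graphon and $\|T_W-T_{W_0}\|<\varepsilon$.

We impose one further condition for each $k\ge d$. Consider the finitely many $N\le k^2$ for which $\psi_1,\dots,\psi_k$ are linearly independent. For these $N$, the discretization of the $k$th partial sum has rank $k$, and its range is their span. Require $\sum_{j>k}\lambda_j\|\phi_j\|_\infty^2$ to be so small that the projection onto $\mathcal{PW}^k(G_N)$ is within $1/k$ of the projection onto that span. The tolerance depends only on the fixed outcome and on $\lambda_1,\dots,\lambda_k$, so all the conditions can be met inductively.

For $k=\lfloor\beta N\rfloor$ and large $N$ we have $N\le k^2$, and (12) gives the required independence. By (12), $\|Px\|\ge(c/C)\|x\|$ on the span of $\psi_1,\dots,\psi_k$. Hence $\|Px\|\ge(c/C-2/k)\|x\|$ on $\mathcal{PW}^k(G_N)$, and $\limsup\kappa_1\le C/c$. ∎
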